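# Expansive viscosity mappings and the sharp Lipschitz threshold of the simultaneous iterative algorithm for general split equality variational inclusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how far the contraction hypothesis can be relaxed in the simultaneous algorithm of Chang, Wang, Tang and Wang for consistent *general split equality variational inclusion problems* in Hilbert spaces. Let the two viscosity mappings have Lipschitz constants $k_1,k_2$, and let $\kappa$ be the largest limiting value of $k_1\|x\|^2+k_2\|y\|^2$ on the unit ball as $Ax-By\to0$. We keep the original conditions on the parameters and require in addition that the step sizes dominate the viscosity weights. For every nonzero pair $(A,B)$, the algorithm then converges strongly to the viscosity solution for all data if and only if $\kappa<1$. This can allow an expansive viscosity mapping.

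There can be a range beyond the threshold in which the viscosity solution is still the unique fixed point of a contraction. Throughout that range, we construct affine data with unbounded iterates for every first-order method that has prescribed coefficients and is valid for contractions. We do the same for every continuously adaptive first-order method that is valid whenever $\kappa<1$. If the pair $(A,B)$ may depend on the method, continuity is not needed.

**Keywords:** general split equality variational inclusion problem; split feasibility problem; viscosity approximation; expansive mapping; first-order method; lower bound

## 1 Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators, not both zero. For closed convex sets $C\subset H_1$ and $Q\subset H_2$, Moudafi's *split equality feasibility problem* (SEFP) [1] is

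$$\text{to find } x\in C,\ y\in Q \text{ with } Ax=By. \tag{1.1}$$

The case $B=I$ is the *split feasibility problem* of Censor and Elfving [2].

Chang *et al.* [3] replaced $C$ and $Q$ by the common zeros of maximal monotone operators $U_i$ on $H_1$ and $K_i$ on $H_2$. Their *general split equality variational inclusion problem* (GSEVIP) is

$$\text{to find } (x,y) \text{ with } 0\in U_i(x),\ 0\in K_i(y)\ (i\ge1) \text{ and } Ax=By. \tag{1.2}$$

Denote its solution set by $\Omega$. On $H=H_1\times H_2$ put

$$G(x,y)=Ax-By,\qquad J_i(x,y)=\big((I+\mu_iU_i)^{-1}x,\ (I+\mu_iK_i)^{-1}y\big),\qquad f(x,y)=\big(f_1(x),f_2(y)\big),$$

where $\mu_i>0$. The algorithm of [3] is

$$w_{n+1}=\alpha_nw_n+\beta_nf(w_n)+\sum_{i=1}^\infty\gamma_{n,i}J_i(I-\lambda_{n,i}G^*G)w_n, \tag{1.3}$$

with nonnegative parameters such that

(i) $\alpha_n+\beta_n+\sum_i\gamma_{n,i}=1$;

(ii) $\beta_n\to0$ and $\sum_n\beta_n=\infty$;

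(iii) $\liminf_n\alpha_n\gamma_{n,i}>0$ for every $i$;

(iv) $0<\lambda_{n,i}<2/\|G\|^2$.

According to [3, Theorem 3.3], if $\Omega\ne\emptyset$ and both $f_1$ and $f_2$ are contractions, then $\{w_n\}$ converges strongly to the *viscosity solution* $w^*=P_\Omega f(w^*)$. That statement needs some lower bound on the step sizes (see Remark 3.4). We use the following mild one:

(v) $\beta_n/s_n\to0$, where $s_n=\sum_i\gamma_{n,i}\lambda_{n,i}$.

The contraction hypothesis comes from the viscosity method of Moudafi [4] and Xu [5]. Suzuki [6] weakened it to the Meir-Keeler condition. Yamada's hybrid steepest descent method [7] (see also [8]) requires strong monotonicity only on the range of the underlying nonexpansive mapping. Maingé and Moudafi [9] and Attouch and Czarnecki [10] treated merely monotone selection operators under additional assumptions. In these works the selection operator, here $I-f$, is monotone on the region where it is evaluated. This can fail for (1.3) once one Lipschitz constant exceeds $1$.

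The equation $Ax=By$ links the two variables, however, so contraction in one may offset expansion in the other. Compensation of this kind underlies the Finsler-Debreu lemma [11], Brezzi's coercivity on a kernel [12] and Rockafellar's elicitable monotonicity [13]. Recent work on splitting methods for semimonotone operators can be found in [14]. This suggests the following question.

**Question 1.1** Given $A$ and $B$, for which Lipschitz constants $k_1,k_2$ of $f_1,f_2$ does the convergence theorem for (1.3) hold? Can another algorithm built from the same operations do better?

To answer it, put $D(x,y)=(k_1x,k_2y)$ and $q(w)=\langle Dw,w\rangle$, and define

$$\kappa_0=\sup\{q(w):\|w\|\le1,\ Gw=0\},\qquad \kappa=\lim_{\varepsilon\downarrow0}\ \sup\{q(w):\|w\|\le1,\ \|Gw\|\le\varepsilon\}. \tag{1.4}$$

We write $\kappa(A,B;k_1,k_2)$ when the data must be displayed. Clearly $\kappa_0\le\kappa\le\max\{k_1,k_2\}$. There are three cases.

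**(I) $\kappa<1$.** Under (i)-(v), algorithm (1.3) converges strongly to $w^*$ (Theorem 3.3). For $B=I$ and $k_1<1\le k_2$, the condition reads $(k_2-1)\|A\|^2<1-k_1$.

**(II) $\kappa_0\ge1$.** The viscosity solution need not exist (Lemma 3.1).

**(III) $\kappa_0<1\le\kappa$.** This can occur only if the range of $G$ is not closed. The mapping $P_\Omega f$ is still a contraction of $\Omega$. Nevertheless, for every such pair $(A,B)$, some affine $f$ makes the iterates (1.3) unbounded. The same failure affects every first-order method with prescribed coefficients that is valid for contractions, and every continuously adaptive one that is valid throughout case (I) (Theorem 4.3). For arbitrary deterministic first-order methods valid throughout case (I), we obtain a failure at $\kappa=1$ with a pair that depends on the method (Theorem 4.4).

Thus the limit of the theorem in [3] is set by the approximate solutions of $Ax=By$, and it may be reached while the problem is still uniquely solvable. To our knowledge, neither the exact threshold nor these lower bounds have appeared before. The convergence proof combines the Finsler-Debreu idea with the usual viscosity argument. The lower bounds use Berberian's device of turning approximate eigenvectors into exact ones [15], a gliding hump, and moment matching of the kind familiar from Nemirovsky's work on linear equations [16].

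## 2 Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. An operator $T$ is *bounded below* if $\|Tu\|\ge c\|u\|$ for some $c>0$ and all $u$.

**Lemma 2.1** [17] *Resolvents of maximal monotone operators and metric projections onto nonempty closed convex sets are firmly nonexpansive. The fixed points of a resolvent are the zeros of the operator. If $T$ is nonexpansive, $u_n\rightharpoonup u$ and $u_n-Tu_n\to0$, then $Tu=u$.*

In particular, $\Omega$ is closed and convex, and it consists of the common fixed points of the $J_i$ in $\ker G$.

**Lemma 2.2** [18] *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-t_n)a_n+t_nb_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

**Definition 2.3** (see [19]) Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The *ultrapower* $\tilde X$ of a Hilbert space $X$ consists of the bounded sequences in $X$, modulo those with $\lim_{\mathcal U}\|u_m\|=0$. It is a Hilbert space under
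$$\langle[u_m],[v_m]\rangle=\lim_{\mathcal U}\langle u_m,v_m\rangle,$$
and it contains $X$ as the constant sequences. A bounded linear operator $T$ induces $\tilde T[u_m]=[Tu_m]$. This operation preserves norms, products and adjoints.

**Lemma 2.4** *The number $\kappa$ is the infimum of those $c\ge0$ for which there is $M\ge0$ with*

$$q(w)\le c\|w\|^2+M\|Gw\|^2\qquad(w\in H). \tag{2.1}$$

*If $G$ has closed range, then $\kappa=\kappa_0$.*

*Proof* Inequality (2.1) gives $\kappa\le c$ directly from (1.4). Conversely, let $c>\kappa$. Choose $\varepsilon>0$ such that $q(w)\le c$ for all unit vectors with $\|Gw\|\le\varepsilon$. Then (2.1) holds for all unit vectors with $M=\max\{k_1,k_2\}/\varepsilon^2$, and hence for all $w$.

If the range is closed, then $\|w-P_{\ker G}w\|\le C\|Gw\|$ for some constant $C$. This gives the last assertion. □

## 3 Expansive viscosity mappings and strong convergence theorems

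The standing assumptions of this section are:

(1) the operators $U_i,K_i$ are maximal monotone and $\Omega\ne\emptyset$;

(2) $f_j:H_j\to H_j$ is $k_j$-Lipschitz, where $k_j\ge0$, $j=1,2$;

(3) the parameters of (1.3) satisfy (i)-(v).

The mappings $J_i(I-\lambda_{n,i}G^*G)$ are nonexpansive and fix every point of $\Omega$. Hence the series in (1.3) converges absolutely.

**Lemma 3.1** *If $\kappa_0<1$, then $P_\Omega f:\Omega\to\Omega$ is a $\kappa_0$-contraction, and so it has a unique fixed point $w^*$. If $\kappa_0\ge1$ and $U_i=K_i=0$ for all $i$, then there is an affine $f$ satisfying (2) for which $P_\Omega f$ has no fixed point.*

*Proof* Let $w,w'\in\Omega$. Both $u=w-w'$ and $v=P_\Omega f(w)-P_\Omega f(w')$ belong to $\ker G$. Firm nonexpansiveness and the Cauchy-Schwarz inequality give

$$\|v\|^2\le\langle f(w)-f(w'),v\rangle\le k_1\|u_1\|\|v_1\|+k_2\|u_2\|\|v_2\|\le\sqrt{q(u)q(v)}\le\kappa_0\|u\|\|v\|.$$

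This proves the first assertion.

In the second situation $\Omega=\ker G$, and $T=\kappa_0^{-1}P_\Omega D|_\Omega$ is a positive self-adjoint operator of norm $1$. Thus $I-T$ is not invertible. Being self-adjoint, it is not surjective. Take $c\in\Omega$ outside its range and put $f(w)=\kappa_0^{-1}Dw+c$. □

**Lemma 3.2** *Let $z\in\Omega$, $w\in H$, $0<\lambda\le2/\|G\|^2$ and $r=w-J_i(I-\lambda G^*G)w$. Then*

$$2\langle r,w-z\rangle\ge\max\{\|r\|^2,\ \lambda\|Gw\|^2\}.$$

*Proof* Since $J_i$ is firmly nonexpansive and fixes $z$, we have $\langle r-\lambda G^*Gw,\ w-r-z\rangle\ge0$. Put $X=\|r\|$ and $Y=\sqrt\lambda\|Gw\|$. Using $Gz=0$, we obtain

$$\langle r,w-z\rangle\ge X^2+Y^2-\lambda\langle Gw,Gr\rangle\ge X^2+Y^2-\sqrt2XY.$$

Completing the square in either variable proves the lemma. □

**Theorem 3.3** *Assume (1)-(3) and $\kappa<1$. Then, for every $w_0\in H$, the sequence (1.3) converges strongly to $w^*=P_\Omega f(w^*)$.*

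*Proof* (I) We first derive a recursive inequality. Put $F=I-f$ and

$$r_{n,i}=w_n-J_i(I-\lambda_{n,i}G^*G)w_n,\qquad R_n=\sum_i\gamma_{n,i}r_{n,i},$$

$$a_n=\|w_n-w^*\|^2,\qquad d_n=\langle R_n,w_n-w^*\rangle.$$

Then $w_{n+1}=w_n-R_n-\beta_nF(w_n)$. By (iii), there is $\alpha\in(0,1)$ with $\alpha_n\ge\alpha$ for all large $n$, and we consider only such $n$. Lemma 3.2 and the Cauchy-Schwarz inequality give

$$\sum_i\gamma_{n,i}\|r_{n,i}\|^2\le2d_n,\qquad s_n\|Gw_n\|^2\le2d_n,\qquad\|R_n\|^2\le2(1-\alpha)d_n. \tag{3.1}$$

We also have
$$\|R_n+\beta_nF(w_n)\|^2\le(1+\alpha)\|R_n\|^2+(1+\alpha^{-1})\beta_n^2\|F(w_n)\|^2.$$
Since $F$ is Lipschitz, there is therefore a constant $C$ with

$$a_{n+1}\le a_n-2\alpha^2d_n-2\beta_n\langle F(w_n),w_n-w^*\rangle+C\beta_n^2(1+a_n). \tag{3.2}$$

Choose $\delta\in(0,1)$ and $M$ such that (2.1) holds with $c=1-\delta$. As $Gw^*=0$,

$$\langle F(w_n)-F(w^*),w_n-w^*\rangle\ge a_n-q(w_n-w^*)\ge\delta a_n-M\|Gw_n\|^2.$$

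By (ii), (v) and (3.1), for large $n$ we have $C\beta_n\le\delta$ and $2M\beta_n\|Gw_n\|^2\le\alpha^2d_n$. Hence (3.2) yields

$$a_{n+1}\le(1-\delta\beta_n)a_n+\beta_nb_n,\qquad b_n=2\langle F(w^*),w^*-w_n\rangle+C\beta_n-\frac{\alpha^2d_n}{\beta_n}. \tag{3.3}$$

If $\beta_n=0$ we set $b_n=0$, and the inequality remains valid.

(II) Next we show that $\{w_n\}$ is bounded. Since $d_n\ge0$, there is a constant $C'$ with $b_n\le\delta a_n/2+C'$. Thus $a_{n+1}\le\max\{a_n,2C'/\delta\}$ for all large $n$.

(III) Finally we show that $\limsup b_n\le0$. Otherwise, along a subsequence, $b_n\ge\eta>0$ and $w_n\rightharpoonup v$. On this subsequence $d_n=O(\beta_n)$ by (II). Now (3.1), (iii) and (v) give $Gw_n\to0$ and $r_{n,i}\to0$ for every $i$. Therefore

$$\|w_n-J_iw_n\|\le\|r_{n,i}\|+\lambda_{n,i}\|G^*Gw_n\|\to0.$$

By Lemma 2.1, $v\in\Omega$. Since $w^*=P_\Omega f(w^*)$, it follows that $\eta\le2\langle F(w^*),w^*-v\rangle\le0$, a contradiction.

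Lemma 2.2 applied to (3.3) now gives $a_n\to0$. □

**Remark 3.4** Condition (v) cannot simply be omitted, even for contractions. Take $H_1=H_2=H_3=\mathbb R$, $A=B=1$, $U_i=K_i=0$ and $f\equiv(1,0)$. The difference $e_n=x_n-y_n$ satisfies $e_{n+1}=(1-\beta_n-2s_n)e_n+\beta_n$. Conditions (i)-(iv) allow $s_n=o(\beta_n)$, and then $e_n\to1$.

Algorithm (1.3) needs no estimate of $\kappa$. If a bound $\kappa_0\le\bar\kappa$ with $\bar\kappa\in(0,1)$ is known in advance, an adaptive method can also handle case (III). We record this because it explains the hypotheses in Section 4.

Let $\Pi_m(u)$ be the $m$th iterate of (1.3) with $w_0=u$ and with $f$ replaced by the constant $u$. Define

$$v_0^m=\Pi_m(0),\qquad v_{j+1}^m=\Pi_m(f(v_j^m)),\qquad\Delta_j^m=v_{j+1}^m-v_j^m,\qquad\tau_j^m=\bar\kappa^{\,j}(1+\|\Delta_0^m\|),$$

$$z_m=v_0^m+\sum_{j=0}^{m-1}\frac{\tau_j^m}{\max\{\tau_j^m,\|\Delta_j^m\|\}}\,\Delta_j^m. \tag{3.4}$$

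**Theorem 3.5** *Assume (1)-(3) and $\kappa_0\le\bar\kappa$, where $\bar\kappa\in(0,1)$. Then $z_m\to w^*$.*

*Proof* Each $\Pi_m$ is nonexpansive by induction, and $\Pi_m\to P_\Omega$ pointwise by Theorem 3.3. Hence $v_j^m\to v_j:=(P_\Omega f)^jP_\Omega(0)$ for every $j$.

By Lemma 3.1, $\|v_{j+1}-v_j\|\le\bar\kappa^{\,j}\|v_1-v_0\|$. So the $j$th term of the sum in (3.4) tends to $v_{j+1}-v_j$. Its norm is at most $C\bar\kappa^{\,j}$, with $C$ independent of $m$ and $j$. Dominated convergence gives $z_m\to\lim_jv_j=w^*$. □

## 4 First-order methods and divergence theorems

Call $(A,B,f)$ a *free problem* if $U_i=K_i=0$ for all $i$ and $f_1,f_2$ are continuous affine mappings. Then $J_i=I$ and $\Omega=\ker G$. Such a problem is *subcritical* if
$$\kappa(A,B;\operatorname{Lip}f_1,\operatorname{Lip}f_2)<1.$$
Our lower bounds use only free problems, so it is enough to describe how an algorithm acts on them.

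**Definition 4.1** A *first-order method* maintains a finite list of vectors, which initially consists of the zero vectors of $H_1,H_2,H_3$. A *step* appends either

- the image of a listed vector under one of $A,A^*,B,B^*,f_1,f_2$, or
- a linear combination of listed vectors from the same space.

Each iterate $w_n$ is a pair of listed vectors, named after finitely many steps. All decisions and coefficients are deterministic functions of the previous decisions and of the Gram matrices of the current list.

The method is *continuous* if the sequence of operations and the positions of the iterates are prescribed in advance, and the coefficients are continuous functions of the Gram matrices. It is *linear* if, in addition, the coefficients are prescribed numbers, which may vary from step to step. A method *solves* a subcritical free problem if $w_n\rightharpoonup w^*$.

On free problems, (1.3) with $w_0=0$ is the linear method

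$$w_{n+1}=(1-\beta_n)w_n+\beta_nf(w_n)-s_nG^*Gw_n. \tag{4.1}$$

Explicit alternating, inertial, extragradient and primal-dual variants with prescribed parameters are also linear. The method (3.4) is continuous. The general class allows line searches and conjugate gradient steps. Exact projection onto $\ker G$ and exact solution of operator equations are not among the permitted operations.

Put $\mathbf H=H_1\times H_2\times H_3$, with coordinate projections $P_1,P_2,P_3$. Regard $H$ as a subspace of $\mathbf H$, and extend $A,A^*,B,B^*$ by zero to $\mathbf H$. Let $\mathcal W$ be the set of all finite products of these seven operators, including the identity. It is countable and closed under products and adjoints.

**Lemma 4.2** *Suppose that $\kappa_0<\kappa=1$. Then there are $a,b\ge0$ with $a^2+b^2=k_1a^2+k_2b^2=1$, and vectors $v_m=(\xi_m,\eta_m)\in H$, such that:*

(1) *the $\xi_m$ are pairwise orthogonal of norm $a$, and the $\eta_m$ are pairwise orthogonal of norm $b$;*

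(2) $Gv_m\to0$;

(3) $\langle Wv_{m+r},W'v_{m+r'}\rangle\to0$ *as $m\to\infty$, for all $W,W'\in\mathcal W$ and all distinct integers $r,r'\ge0$.*

*Proof* Choose $u_m$ with $\|u_m\|\le1$, $Gu_m\to0$, $q(u_m)\to1$ and $u_m\rightharpoonup u$. Then $Gu=0$. Applying Lemma 2.4 to $u_m-u$ gives

$$1=q(u)+\lim_m q(u_m-u)\le\kappa_0\|u\|^2+1-\|u\|^2.$$

Hence $u=0$. Lemma 2.4 also gives $\|u_m\|\to1$. Pass to a subsequence on which the norms of the two components tend to limits $a$ and $b$.

By the Gram-Schmidt process, a weakly null sequence whose norms tend to $a$ has a subsequence that differs by a norm-null sequence from an orthogonal sequence of norm $a$. If $a=0$, the latter is the zero sequence. Applying this to each component in turn gives (1) and (2).

Enumerate $\mathcal W$. Since $v_m\rightharpoonup0$, we may pass to a further subsequence such that $|\langle Wv_l,v_m\rangle|\le1/m$ whenever $l<m$ and $W$ is one of the first $m$ elements of $\mathcal W$. This implies (3). □

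**Theorem 4.3** *Let $A,B,k_1,k_2$ satisfy $\kappa_0<1\le\kappa$. Let $\mathcal C$ be the class of free problems $(A',B',f')$, on arbitrary real Hilbert spaces, with $\|A'\|=\|A\|$, $\|B'\|=\|B\|$ and $\|G'\|=\|G\|$. Suppose that a first-order method satisfies one of the following conditions:*

(a) *it is linear and, for some $k_0\in(0,1)$, it solves every problem in $\mathcal C$ for which $f_1',f_2'$ are $k_0$-contractions;*

(b) *it is continuous and it solves every subcritical problem in $\mathcal C$.*

*Then there are affine $k_j$-Lipschitz mappings $f_j$, $j=1,2$, such that the iterates of the method on the free problem $(A,B,f)$ are unbounded.*

*Proof* Dividing $k_1,k_2$ by $\kappa$, we may assume that $\kappa=1$. Take $a,b,v_m$ from Lemma 4.2. Write $w_n(f)$ for the iterates on $(A,B,f)$.

(I) *Building blocks.* Define

$$E_{ji}(x,y)=\big(k_1a^{-2}\langle x,\xi_i\rangle\xi_j,\ k_2b^{-2}\langle y,\eta_i\rangle\eta_j\big),$$

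where the first component is zero if $a=0$ and the second is zero if $b=0$. Then $E_{ji}^*=E_{ij}$, $E_{ji}v_i=Dv_j$, and $E_{ji}v_l=0$ for $l\ne i$.

For $N\ge2$, $t\in(0,1)$ and $\varepsilon>0$, consider the mapping

$$w\mapsto tS_mw+\varepsilon v_m,\qquad S_m=\sum_{r=0}^{N-2}E_{m+r+1,\,m+r}.$$

We call it a *chain* of weight $\varepsilon$ occupying the indices $m,\dots,m+N-1$.

A *chain sum* is a finite or countable sum of chains that occupy disjoint sets of indices and have summable weights. By Bessel's inequality, a chain sum converges pointwise and has the form $(f_1,f_2)$. Each $f_j$ is affine and $t'k_j$-Lipschitz, where $t'\le1$ is the supremum of the factors $t$.

In steps (II)-(IV) we prove the following.

**Claim.** *Let $f$ be a finite chain sum and let $\varepsilon,R>0$. Then there are $N,t,n$ such that $f^{(m)}=f+tS_m+\varepsilon v_m$ satisfies $\|w_n(f^{(m)})\|>R$ for infinitely many $m$.*

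(II) *Passage to the ultrapower.* Choose $N$ and $t<1$ with

$$\varepsilon^2\sum_{r=0}^{N-1}t^{2r}>R^2. \tag{4.2}$$

Write $f(w)=Tw+c$, where $T$ has finite rank. In the ultrapower put $e_r=[v_{m+r}]_m$ for $0\le r<N$, put $S[u_m]=[S_mu_m]$, and define

$$\hat f(u)=\tilde Tu+c+tSu+\varepsilon e_0.$$

The free problem $(\tilde A,\tilde B,\hat f)$ belongs to $\mathcal C$. Its iterates are

$$\hat w_n=[w_n(f^{(m)})]_m. \tag{4.3}$$

Indeed, the analogous identity holds for every listed vector, by induction on the steps. The operators act termwise, and continuous coefficients commute with limits of bounded Gram matrices along $\mathcal U$.

The vectors $e_r$ are orthonormal, lie in $\ker\tilde G$, and are orthogonal to $H$. Moreover, $\tilde T$ takes values in $H$, because $T$ has finite rank.

Inequality (2.1) passes to the ultrapower, so $\kappa(\tilde A,\tilde B;k_1,k_2)\le1$. Thus the quadratic form $\|u\|^2-\langle\tilde Du,u\rangle$ is nonnegative on $\ker\tilde G$. It vanishes at each $e_r$, so the Cauchy-Schwarz inequality for this form gives

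$$\langle u,\tilde De_r\rangle=\langle u,e_r\rangle\qquad(u\in\ker\tilde G).$$

We also have $S^*e_0=0$ and $S^*e_r=\tilde De_{r-1}$ for $1\le r<N$. Taking inner products with $e_0,e_1,\dots$ in turn, we obtain, for $h\in H$ and $\tau,\eta>0$,

$$u=P_{\ker\tilde G}(h+\tau Su+\eta e_0)\quad\Longrightarrow\quad\langle u,e_r\rangle=\eta\tau^r\quad(0\le r<N). \tag{4.4}$$

It now suffices to show that

$$\lim_{n\to\infty}\langle\hat w_n,e_r\rangle=\varepsilon t^r\qquad(0\le r<N). \tag{4.5}$$

For then (4.2) gives $\|\hat w_n\|>R$ for some $n$, and the Claim follows from (4.3).

(III) *Proof of (4.5) under (b).* For large $m$, the mappings $f^{(m)}$ are finite chain sums with a common value $t'<1$. Hence $\hat f_j$ is $t'k_j$-Lipschitz, and $(\tilde A,\tilde B,\hat f)$ is subcritical. So $\hat w_n$ converges weakly to the viscosity solution $u$ of this problem. Apply (4.4) with $h=\tilde Tu+c$, $\tau=t$ and $\eta=\varepsilon$.

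(IV) *Proof of (4.5) under (a).* We show that the new chain is similar to a contraction, by a similarity that a linear method respects.

Let $Z_r$ be the closed linear span of $\{\tilde We_r:W\in\mathcal W\}$, and put $Z=Z_0+\dots+Z_{N-1}$. By Lemma 4.2(3) and $v_m\rightharpoonup0$, the spaces $\mathbf H,Z_0,\dots,Z_{N-1}$ are pairwise orthogonal. Each is invariant under every $\tilde W$.

Extend $\tilde T$ and $S$ by zero on $\tilde H_3$. The finite-rank operator $\tilde T$ vanishes on $Z$. The operator $S$ is a linear combination of the mappings $u\mapsto\langle u,\tilde P_je_r\rangle\tilde P_je_{r+1}$ with $j=1,2$ and $r<N-1$. Hence it vanishes on $\mathbf H$ and on $Z_{N-1}$, and it maps $Z_r$ into $Z_{r+1}$ for $r<N-1$.

Choose $\theta>0$ with $\theta\max\{k_1,k_2\}\le k_0$, and put
$$g(u)=\theta tSu+e_0.$$
Let $\Lambda:Z\to Z$ act on $Z_r$ as multiplication by $\varepsilon\theta^{-r}$. Then $\Lambda$ commutes with every $\tilde W$, and $S\Lambda=\theta\Lambda S$ on $Z$. Consequently,

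$$\hat f(h+\Lambda u)=f(h)+\Lambda g(u)\qquad(h\in H,\ u\in Z\cap\tilde H).$$

Let $u_n$ be the iterates on $(\tilde A,\tilde B,g)$. The coefficients of a linear method are the same on all problems. Induction on the steps therefore shows that $u_n\in Z$ and

$$\hat w_n=w_n(f)+\Lambda u_n.$$

Both components of $g$ are $k_0$-contractions. By (a) and (4.4), $\langle u_n,e_r\rangle\to(\theta t)^r$. Thus
$$\langle\hat w_n,e_r\rangle=\varepsilon\theta^{-r}\langle u_n,e_r\rangle\to\varepsilon t^r.$$
This proves (4.5), and with it the Claim.

(V) *The gliding hump.* Suppose that $f$ is a finite chain sum with $\|w_n(f)\|>R$. For all sufficiently large integers $p$, we then have

$$\|w_n(f+h)\|>R \tag{4.6}$$

for every chain sum $h$ that occupies only indices beyond $p$ and has total weight at most $1/p$. To see this, let $h_p$ be any such sums, with $p\to\infty$. They are uniformly Lipschitz, and $h_p\to0$ pointwise by Bessel's inequality. Induction on the steps gives $w_n(f+h_p)\to w_n(f)$, which proves (4.6).

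Start with $f^{[0]}=0$ and $p_0=1$. Given $f^{[l-1]}$ and $p_{l-1}$, use the Claim to add a chain of weight $2^{-l}/p_{l-1}$, occupying indices beyond $p_{l-1}$, so that the new sum satisfies $\|w_{n_l}(f^{[l]})\|>l$ for some $n_l$. Then choose $p_l>p_{l-1}$ beyond all occupied indices and so large that (4.6) applies to $f^{[l]}$, with $n=n_l$ and $R=l$.

Let $f$ be the sum of all these chains. Its components are affine and $k_j$-Lipschitz. The chain sum $f-f^{[l]}$ occupies indices beyond $p_l$ and has total weight at most $1/p_l$. Hence $\|w_{n_l}(f)\|>l$ for every $l\ge1$. □

We now remove the continuity assumption. In exchange, the operators $A,B$ are constructed from the method.

**Theorem 4.4** *Let $k_1,k_2,a,b\ge0$ satisfy $a^2+b^2=k_1a^2+k_2b^2=1$. Let $\mathcal C'$ be the class of free problems with $\|A\|=\|B\|=\|G\|=1$ and $\operatorname{Lip}f_j\le k_j$. Suppose that a first-order method, continuous or not, solves every subcritical problem in $\mathcal C'$. Then its iterates are unbounded on some problem in $\mathcal C'$ with $\Omega=\{0\}$ and $\kappa(A,B;k_1,k_2)=1$.*

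*Proof* (I) *A family of problems.* Use coordinates $(s,t)$ on $[0,1]^2$, and let $\ell$ be Lebesgue measure on $[0,1]\times[0,\frac12]$. For a finite Borel measure $\nu\ge\ell/2$ on $[0,1]^2$, put $H_1=H_2=L^2(\nu)$, $H_3=L^2(\nu)\times L^2(\nu)$, and

$$Ax=(bx,\,asx),\qquad By=(ay,\,-bsy),\qquad f_1(x)=k_1tx+a,\qquad f_2(y)=k_2ty+b.$$

Writing $(x,y)=(a,b)\varphi+(b,-a)\psi$, we have
$$\|(x,y)\|^2=\|\varphi\|^2+\|\psi\|^2,\qquad G(x,y)=(\psi,s\varphi).$$
The measure $\nu$ charges every neighborhood of each of the lines $s=0$ and $s=1$. Hence the problem lies in $\mathcal C'$, and $\kappa(A,B;l_1,l_2)=l_1a^2+l_2b^2$ for all $l_1,l_2\ge0$. The kernel of $G$ consists of the vectors $(a,b)\varphi$ with $\varphi$ vanishing off $\{s=0\}$.

Suppose that $\nu$ is supported in $\{t\le t'\}$, where $t'<1$, and that its restriction to $\{s=0\}$ is an atom of mass $\varepsilon$ at $(0,t')$. Then the problem is subcritical. Its viscosity solution is $(a,b)\varphi$, where $\varphi=t'\varphi+1$ at the atom. Thus

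$$\liminf_n\|w_n\|\ge\|w^*\|=\frac{\sqrt\varepsilon}{1-t'}. \tag{4.7}$$

(II) *The method sees only moments.* A vector produced within $d$ steps is a polynomial in $(s,t)$, or a pair of polynomials, of degree at most $d$. Suppose that two measures have the same moments up to degree $2d$. By induction, the method takes the same first $d$ steps for both, with the same Gram matrices. In particular, the iterates named within these steps have the same norms.

Let $\Gamma_d(\zeta,\zeta')=\sum_jp_j(\zeta)p_j(\zeta')$, where the $p_j$ form an $L^2(\ell)$-orthonormal basis of the polynomials of degree at most $2d$. For every $\zeta\in[0,1]^2$, the signed measure

$$\omega_d(\zeta)=\delta_\zeta-\Gamma_d(\zeta,\cdot)\,\ell$$

has vanishing moments up to degree $2d$.

(III) *Inserting and moving atoms.* Start with $\nu_0=\ell$ and $d_0=n_0=0$. Suppose that $\nu_l$ is the sum of $\sigma_l\ell$ and finitely many atoms in $\{s>0,\ t<1\}$, where $\|\sigma_l-1\|_\infty\le\frac12-2^{-l-1}$.

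Choose $\varepsilon\in(0,2^{-l}]$ with $\varepsilon\max|\Gamma_{d_l}|\le2^{-l-3}$, the maximum being over $[0,1]^2\times[0,1]^2$. Next choose $t'\in(\frac12,1)$, larger than the $t$-coordinates of the existing atoms, with $\sqrt\varepsilon/(1-t')>l+1$. Put

$$\nu_l'=\nu_l+\varepsilon\,\omega_{d_l}(0,t').$$

By (4.7), the method applied to $\nu_l'$ has $\|w_{n_{l+1}}\|>l+1$ for some $n_{l+1}>n_l$. Let $d_{l+1}\ge d_l$ bound the number of steps taken until this iterate is named.

Now move the new atom off the line $s=0$ by setting

$$\nu_{l+1}=\nu_l'+\varepsilon\big(\omega_{d_{l+1}}(s',t')-\omega_{d_{l+1}}(0,t')\big).$$

For sufficiently small $s'>0$, this changes the density by at most $2^{-l-3}$. So $\nu_{l+1}$ satisfies the induction hypothesis.

The measures $\nu_l$ converge in total variation to a finite measure $\nu\ge\ell/2$ with $\nu(\{s=0\})=0$. The corresponding problem has $\Omega=\{0\}$. For every $l$, the moments of $\nu$ and $\nu_l'$ agree up to degree $2d_{l+1}$. By (II), the iterates for $\nu$ satisfy $\|w_{n_{l+1}}\|>l+1$. □

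**Remark 4.5** The continuous method (3.4) solves all problems with $\bar\kappa$-contractions, and it also converges in case (III) when $\kappa_0\le\bar\kappa$. Hence linearity cannot be replaced by continuity in Theorem 4.3(a). Part (b) shows that a continuous method can gain a point of case (III) only by failing on some subcritical problem.

In case (III), algorithm (1.3) can also fail while its iterates stay bounded and its residual tends to zero.

**Example 4.6** Let $H_1=\mathbb R$, $H_2=H_3=\mathbb R\times L^2(0,1)$ and $U_i=K_i=0$. Let $P$ be the projection onto the unit ball of $L^2(0,1)$, and put

$$Ax=(x/2,0),\qquad B(\eta,u)=(\eta,\sqrt t\,u),\qquad f_1=0,\qquad f_2(\eta,u)=(\|u\|,P(2u)).$$

With $k_1=0$ and $k_2=\sqrt5$, we have $\kappa_0=1/\sqrt5$, $\kappa=\sqrt5$ and $w^*=0$. Take $\beta_n=(n+4)^{-1/2}$, $\gamma_{n,i}=2^{-i-2}$, $\alpha_n=\frac34-\beta_n$ and $\lambda_{n,i}=1$. Since $\|G\|^2=5/4$, conditions (i)-(v) hold. Start from $x_0=\eta_0=0$ and $u_0=1$.

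Write $r_n=\|u_n\|$. The iteration has the form (4.1) with $s_n=1/4$, so

$$u_{n+1}=(c_n-t/4)u_n,\qquad c_n=1-\beta_n+\beta_n\min\{2,1/r_n\}.$$

By induction, $0<r_n\le1$ and $1\le c_n\le3/2$. Therefore $e^{-nt/2}\le u_n(t)/u_n(0)\le e^{-nt/6}$, and integration gives $\|tu_n\|\le11r_n/n$ for $n\ge1$. It follows that

$$r_{n+1}\ge r_n\big(1+\beta_n(1-r_n)-11/n\big).$$

Fix $\delta\in(0,1)$. For large $n$, we have $r_{n+1}\ge r_n(1+\delta\beta_n/2)$ whenever $r_n\le1-\delta$, and $r_{n+1}\ge r_n-11/n$ in every case. Since $\sum\beta_n=\infty$, this gives $\liminf r_n\ge1-\delta$. Hence $r_n\to1$, while $\|tu_n\|\to0$ implies $u_n\rightharpoonup0$.

The pair $(x_n,\eta_n)$ is driven by $(0,r_n)\to(0,1)$. Splitting its recursion along $(2,1)$ and $(1,-2)$ shows that it tends to $(2/5,1/5)$. Thus $Ax_n-By_n\to0$, and $\{w_n\}$ converges weakly to a point of $\Omega$ different from $w^*$.

We finish by making the threshold explicit. Fix parameters satisfying (i)-(v). Call $(k_1,k_2)$ *admissible* for $(A,B)$ if, for every consistent problem (1.2), all $k_j$-Lipschitz mappings $f_j$ and every $w_0$, the sequence (1.3) converges strongly to a fixed point of $P_\Omega f$. Put

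$$\rho=\inf\big\{r\ge0:\ \text{for some } M\ge0,\ \|y\|\le r\|x\|+M\|Ax-By\|\ \text{for all } x,y\big\}.$$

This number is finite exactly when $B$ is bounded below.

**Corollary 4.7** *The pair $(k_1,k_2)$ is admissible if and only if $\kappa<1$. In particular:*

(1) *if $k_1<1\le k_2$, it is admissible if and only if $B$ is bounded below and $(k_2-1)\rho^2<1-k_1$, and the case $k_2<1\le k_1$ is symmetric;*

(2) *if $k_1,k_2\ge1$, it is admissible if and only if $G$ is bounded below;*

(3) *if neither $A$ nor $B$ is bounded below, it is admissible if and only if $k_1,k_2<1$.*

*Proof* Sufficiency of $\kappa<1$ is Theorem 3.3. Necessity follows from Lemma 3.1 if $\kappa_0\ge1$. If $\kappa_0<1\le\kappa$, it follows from Theorem 4.3(a), whose hypothesis holds for (4.1) by Theorem 3.3.

Let $\Sigma$ be the compact set of limits $(a,b)$ of $(\|x_m\|,\|y_m\|)$, taken over sequences of unit vectors with $Ax_m-By_m\to0$. It is empty exactly when $G$ is bounded below, and then $\kappa=0$. Otherwise $\kappa=\max_\Sigma(k_1a^2+k_2b^2)$. Also, $(0,1)\in\Sigma$ exactly when $B$ is not bounded below, and similarly for $(1,0)$ and $A$. This proves (2), (3), and the necessity of the condition on $B$ in (1).

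Now let $B$ be bounded below. Put $\rho'=\max_\Sigma b/a$, with $\rho'=0$ if $\Sigma$ is empty. Clearly $\rho'\le\rho$. If some $r>\rho'$ violated the inequality defining $\rho$ for every $M$, we would obtain $(a,b)\in\Sigma$ with $b\ge ra$, which is impossible. Hence $\rho=\rho'$. Finally, $k_1a^2+k_2b^2<1$ is equivalent to $(k_2-1)(b/a)^2<1-k_1$, which proves (1). □

For example, let $H_1=H_2=\ell^2$, $H_3=\ell^2\times\ell^2$, $Ax=(x,(x_j/j)_j)$ and $By=(y,0)$. Then $\ker G=\{0\}$, so $w^*=0$ for every consistent problem and every $f$. Here $\kappa=(k_1+k_2)/2$, so the admissible pairs are exactly those with $k_1+k_2<2$.

The counterexamples behind Corollary 4.7 have $U_i=K_i=0$. They are therefore also instances of (1.1), with $C=H_1$ and $Q=H_2$, and of the optimization problems in [3, Section 4], with zero objective functions. So the threshold is exact for those problems too. When $B=I$ we have $\rho=\|A\|$, which gives our last result.

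**Corollary 4.8** *Let $H_3=H_2$, $B=I$ and $k_1<1\le k_2$, and assume (i)-(v). Algorithm (1.3) converges strongly to the viscosity solution of every consistent split feasibility problem with operator $A$, for all $k_j$-Lipschitz mappings $f_j$ and all starting points, if and only if*

$$(k_2-1)\|A\|^2<1-k_1.$$

*The same holds for the split optimization problem of [3, Corollary 4.5].*

## References

1. Moudafi, A: A relaxed alternating CQ-algorithm for convex feasibility problems. Nonlinear Anal. **79**, 117-121 (2013)
2. Censor, Y, Elfving, T: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221-239 (1994)
3. Chang, S-s, Wang, L, Tang, YK, Wang, G: Moudafi's open question and simultaneous iterative algorithm for general split equality variational inclusion problems and general split equality optimization problems. Fixed Point Theory Appl. **2014**, Article ID 215 (2014)
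4. Moudafi, A: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46-55 (2000)
5. Xu, HK: Viscosity approximation methods for nonexpansive mappings. J. Math. Anal. Appl. **298**, 279-291 (2004)
6. Suzuki, T: Moudafi's viscosity approximations with Meir-Keeler contractions. J. Math. Anal. Appl. **325**, 342-352 (2007)
7. Yamada, I: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473-504. Elsevier, Amsterdam (2001)
8. Körnlein, D: Quantitative strong convergence for the hybrid steepest descent method. arXiv:1610.00517 (2016)
9. Maingé, P-E, Moudafi, A: Strong convergence of an iterative method for hierarchical fixed-point problems. Pac. J. Optim. **3**, 529-538 (2007)
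10. Attouch, H, Czarnecki, M-O: Asymptotic behavior of coupled dynamical systems with multiscale aspects. J. Differ. Equ. **248**, 1315-1344 (2010)
11. Debreu, G: Definite and semidefinite quadratic forms. Econometrica **20**, 295-300 (1952)
12. Brezzi, F: On the existence, uniqueness and approximation of saddle-point problems arising from Lagrangian multipliers. RAIRO Anal. Numér. **8**, 129-151 (1974)
13. Rockafellar, RT: Progressive decoupling of linkages in optimization and variational inequalities with elicitable convexity or monotonicity. Set-Valued Var. Anal. **27**, 863-893 (2019)
14. Alcantara, JH, Dao, MN, Takeda, A: A splitting framework for composite semimonotone inclusions. arXiv:2608.16609 (2026)
15. Berberian, SK: Approximate proper vectors. Proc. Am. Math. Soc. **13**, 111-114 (1962)
16. Nemirovsky, AS: Information-based complexity of linear operator equations. J. Complex. **8**, 153-175 (1992)
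17. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
18. Xu, HK: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240-256 (2002)
19. Heinrich, S: Ultraproducts in Banach space theory. J. Reine Angew. Math. **313**, 72-104 (1980)
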